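# 2 CSPs and 3 CSPs Are Approximable Within Differential Factors Ω(√(log q)/q) and (1 − o(1))/q³

Claude

*Autonomous unpublished manuscript*

**Abstract.** Culus and Toulouse reduced k CSP-q to k CSP-p for $q>p\ge k$, and deduced that 2 CSP-q is approximable within differential factor $(2-\pi/2)/(q-1)^2$. We improve this factor for every fixed $q\ge3$, and raise its order to $\sqrt{\log q}/q$. Our algorithm also estimates the instance diameter, and for that task the order $\sqrt{\log q}/q$ is optimal unless P = NP. From it we derive the factor $(1-O(1/q))/q^3$ for 3 CSP-q. This is optimal, leading constant included, under a sparse learning parity with noise hypothesis. For arbitrary $k$, we give an alphabet reduction that works for all $p\ge2$. Its expansion is at least that of every design of Culus and Toulouse, at the cost of polynomially many subinstances.

**Keywords:** Differential approximation · Optimization constraint satisfaction problems · Semidefinite programming

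## 1 Introduction

### 1.1 Constraint Satisfaction Problems of Bounded Arity

Let $[N]=\{1,\dots,N\}$. An instance $I$ of k CSP-q asks to optimize a function $f:[q]^n\to\mathbb Q$, given as a sum of constraints that each depend on at most $k$ variables. Up to an additive constant, $f$ is a positively weighted sum of predicates. Replacing $f$ by $-f$ if needed, we always maximize. The integers $k,q\ge2$ are constants, on which the degree of a polynomial running time may depend.

### 1.2 Known Differential Approximability Bounds

Write $\mathrm{opt}$ and $\mathrm{wor}$ for the maximum and the minimum of $f$, and $D=\mathrm{opt}-\mathrm{wor}$ for the *diameter*. A solution $x$ is *$\rho$-approximate* if $f(x)-\mathrm{wor}\ge\rho D$. A problem is *approximable within factor $\rho$* if such solutions can be found in deterministic polynomial time. A *D-reduction with expansion $\gamma$* turns a $\rho$-approximation algorithm for its target into a $\gamma\rho$-approximation algorithm for its source.

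Nesterov [17] obtained the factor $2-\pi/2$ for 2 CSP-2. For $q>p\ge k$, Culus and Toulouse [6] D-reduced k CSP-q to k CSP-p with an expansion $\gamma(q,p,k)$ defined by combinatorial designs. This gives the factor $(2-\pi/2)/(q-1)^2$ for 2 CSP-q, which to our knowledge is the best one published. They later showed that their designs are optimal when $p=k$, and expressed $\gamma(q,p,k)$ in general by a linear program [7]. For 3 CSP-q, [6] provides a factor only when $q=2$.

For the standard ratio $f(x)/\mathrm{opt}$ with nonnegative constraints, Kindler, Kolla and Trevisan [14] achieve $\Omega(\log q/q)$ on 2 CSP-q. Their analysis bounds each constraint separately, and gives no differential guarantee. Their order is optimal under the Unique Games Conjecture [12, 14], a proof of which was recently announced [18]. When $f\ge0$, the differential ratio is at most the standard one, so the upper bound $O(\log q/q)$ applies here too.

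### 1.3 Outline

In Section 2, we let each variable use its own subalphabet. This removes the condition $p\ge k$ (Theorem 1), and gives an expansion that is at least $\gamma(q,p,k)$ (Proposition 1). For fixed $p$ and $k$, it remains of order $q^{-k}$.

Section 3 goes beyond this order when $k=2$. There, a semidefinite program chooses fractional solutions, around which we move in opposite directions. We obtain two solutions whose values are far apart (Theorem 2), and the following consequence.

**Corollary 1.** *For every $q\ge2$, 2 CSP-q is approximable within factor*
$$\max\left\{\frac{q}{q+3.57(q-1)^2},\ \frac{\sqrt{\ln q}}{30q}\right\}.$$

For $q\ge3$, the first term exceeds $0.69/(q-1)^2$, whereas $2-\pi/2<0.43$.

**Table 1.** Differential factors for 2 CSP-q, rounded down.

| $q$ | 3 | 5 | 10 | 100 |
|---|---|---|---|---|
| Culus and Toulouse [6] | 0.107 | 0.026 | 0.0052 | 0.000043 |
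| Corollary 1 | 0.173 | 0.080 | 0.033 | 0.0028 |

In Section 4, we use these two solutions to control the quadratic part of an instance of 3 CSP-q (Theorem 3). Section 5 proves that our estimate of the diameter has optimal order unless P = NP (Theorem 4). It also gives a conditional upper bound for arity 3 (Theorem 5). Theorems 3 and 5 yield:

**Corollary 2.** *For every $q\ge2$, 3 CSP-q is approximable within factor $1/(q^3+352q^2)$. If Hypothesis 1 of Section 5.2 holds over every prime field, then the best achievable factor is $(1+o(1))/q^3$ as $q\to\infty$.*

We use the following standard fact twice (see [2]). Fix an integer $r$ and a finite distribution with rational probabilities. Then $N$ variables with this distribution can be made $r$-wise independent on a sample space that is constructible in time polynomial in $N$.

## 2 Reducing the Alphabet Size Variable by Variable

Let $C_k$ be the Chebyshev polynomial of degree $k$. If a polynomial of degree at most $k$ is bounded by 1 in absolute value on $[-1,1]$, then its value at any $t\ge1$ is at most $C_k(t)$ [19]. Define
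$$\beta(q,p,k)=\frac{2}{1+C_k(2q/p-1)}.$$

**Theorem 1.** *For all $k\ge2$ and $q>p\ge2$, k CSP-q D-reduces to k CSP-p with expansion $\beta(q,p,k)$. The reduction uses polynomially many instances, each with $n$ variables.*

*Proof.* Let $T_1,\dots,T_n$ be $k$-wise independent uniform $p$-subsets of $[q]$, on a sample space of polynomial size. For each sample point, run the given $\rho$-approximation algorithm on the restriction of $I$ to $T_1\times\dots\times T_n$. Let $M$ be the largest optimum of these restrictions. Their worst values are at least $\mathrm{wor}$, so the best output has value at least $\mathrm{wor}+\rho(M-\mathrm{wor})$.

Fix an optimal solution $x^*$. Let $g(\theta)$ be the expectation of $f$ when each $x_i$, independently, equals $x_i^*$ with probability $\theta$ and is otherwise uniform on the other symbols. Then $g$ is a polynomial of degree at most $k$, and $g(1)=\mathrm{opt}$.

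Let $0\le\theta\le p/q$. Given the sets $T_i$, draw the $x_i$ independently as follows. If $x_i^*\in T_i$, set $x_i=x_i^*$ with probability $\theta q/p$. In all remaining cases, choose $x_i$ uniformly in $T_i\setminus\{x_i^*\}$, which is nonempty since $p\ge2$. The $x_i$ are $k$-wise independent and have the marginals that define $g(\theta)$. Hence $\mathrm{wor}\le g\le M$ on $[0,p/q]$. The extremal property of $C_k$ gives
$$\mathrm{opt}-\frac{M+\mathrm{wor}}2\le\frac{M-\mathrm{wor}}2\,C_k(2q/p-1),$$
that is, $M-\mathrm{wor}\ge\beta(q,p,k)D$. □

The number $\gamma(q,p,k)$ of [6] is the largest ratio $R^*/R$ over pairs $(\Psi,\Phi)$ of $R\times q$ arrays on $[q]$ with three properties. Each row of $\Psi$ uses at most $p$ symbols. The row $(1,\dots,q)$ occurs $R^*$ times in $\Phi$. On any $k$ columns, the two arrays have the same multiset of rows.

**Proposition 1.** *If $q>p\ge k$, then $\beta(q,p,k)\ge\gamma(q,p,k)$. For fixed $k$ and $q\to\infty$, the quotient $\beta(q,k,k)/\gamma(q,k,k)$ tends to $2k^k/(2^kk!)$, which is $\Theta((e/2)^k/\sqrt k)$.*

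*Proof.* The polynomial $g(t)=1+C_k(2t/p-1)$ is nonnegative on $[0,\infty)$, and at most 2 on $[0,p]$. For a row $y$, let $w(y)=|\{c:y_c=c\}|$. Since $g(w(y))$ is a sum of functions of at most $k$ columns, its totals over $\Psi$ and $\Phi$ agree. Rows of $\Psi$ satisfy $w\le p$, so $R^*g(q)\le2R$. This is the first claim.

By [7], $\gamma(q,k,k)=2/\big(1+\sum_{r=0}^k\binom qr\binom{q-1-r}{k-r}\big)\sim2\,k!/(2q)^k$. Since $C_k$ has leading coefficient $2^{k-1}$, we have $\beta(q,k,k)\sim4k^k/(4q)^k$. □

For instance, $\beta(4,3,2)=9/25$ and $\beta(6,3,3)=1/50$, while $\gamma(4,3,2)=1/3$ and $\gamma(6,3,3)=1/56$.

## 3 Finding Two Distant Values in a 2 CSP Instance

This section proves the following statement, which contains Corollary 1.

**Theorem 2.** *For every fixed $q\ge2$, a deterministic polynomial time algorithm finds, on any instance of 2 CSP-q, solutions $x,y$ such that*
$$f(x)-\mathrm{wor}\ge\frac{q}{q+3.57(q-1)^2}\,D,\tag{1}$$
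$$f(x)-f(y)\ge\max\left\{\frac1{7.2(q-1)},\frac{\sqrt{\ln q}}{30q}\right\}D.\tag{2}$$

We may assume $n\ge2$ and $D>0$. After scaling $f$ to integer values, $D\ge1$. Throughout, $\varepsilon>0$ is a sufficiently small constant depending on $q$. We describe the computations over the reals. Polynomially many bits of precision suffice to keep the resulting errors below $\varepsilon D$.

### 3.1 Fractional Solutions and Their Spread

Let $\Delta$ be the set of probability vectors on $[q]$, and identify a symbol $a$ with the vertex $\mathbf 1_a$ of $\Delta$. For a *fractional solution* $m\in\Delta^n$, let $f(m)$ be the expectation of $f$ under the product distribution $m$. The method of conditional expectations finds solutions $x,y$ with $f(y)\le f(m)\le f(x)$. It therefore suffices to compute lists of fractional solutions. The *spread* of a list is the difference between the largest and smallest values of $f$ on it.

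For a matrix $A$, write $A(z,z')=\sum_{\mu,\nu}A_{\mu\nu}z_\mu z'_\nu$. For families of vectors, write $A[u,u']=\sum_{\mu,\nu}A_{\mu\nu}\langle u_\mu,u'_\nu\rangle$. Regard every constraint as a function of exactly two distinct variables. Then $f(m)=B(m,m)$ on $\Delta^n$, for a symmetric matrix $B$ indexed by $[n]\times[q]$.

Let $K_d$ be the unit $\ell_1$ ball of $\mathbb R^d$, and let $Z=\{z\in K_q:\sum_az_a=0\}$.

**Lemma 1.** *Given $z,z'\in Z^n$, one can compute four fractional solutions with spread at least $|B(z,z')|$. In particular, $|B(z,z')|\le D$.*

*Proof.* Choose $m\in\Delta^n$ with $m_{ia}\ge(|z_{ia}|+|z'_{ia}|)/2$ for all $i,a$. The four points $m+(sz+s'z')/2$, for $s,s'\in\{\pm1\}$, lie in $\Delta^n$. Moreover,
$$\sum_{s,s'}ss'\,f\big(m+(sz+s'z')/2\big)=2B(z,z').$$
The left side is a sum of two differences of values on the list. □

### 3.2 Rounding Bilinear Forms

Let $A$ be indexed by $[N]\times[d]$, where $d$ is a constant. Set $\|A\|=\max\{|A(z,z')|:z,z'\in K_d^N\}$ and $\kappa=\pi/(2\ln(1+\sqrt2))<1.783$. Sign vectors divided by $d$ belong to $K_d$. Hence Grothendieck's inequality, with Krivine's constant [15], gives
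$$|A[\xi,\xi']|\le\kappa d^2\|A\|\,\max_\mu\|\xi_\mu\|\,\max_\nu\|\xi'_\nu\|\tag{3}$$
for vectors in any real Hilbert space. We apply it to random variables in $L^2$.

A *frame system* is a family $e=(e_{is})_{i\in[N],s\in[d]}$ in a Euclidean space such that $e_{i1},\dots,e_{id}$ are orthonormal for each $i$. For a vector $g$, put $e_i(g)=(\langle e_{is},g\rangle)_{s\in[d]}$. For a map $\varphi$ on $\mathbb R^d$, put $\varphi_e(g)=(\varphi(e_i(g)))_{i\in[N]}$. Below, $g$ is a standard Gaussian vector.

We first show that Gaussian roundings can be made deterministic. The use of limited independence and of $L^2$ truncation errors follows Alon and Naor [3].

**Lemma 2.** *Fix $d$, $\varepsilon>0$ and measurable maps $\varphi,\psi:\mathbb R^d\to K_d$. Given $A$ and frame systems $e,e'$, one can compute in polynomial time $z,z'\in K_d^N$ with*
$$|A(z,z')|\ge|\mathbb E\,A(\varphi_e(g),\psi_{e'}(g))|-\varepsilon\|A\|.$$

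*Proof.* Let $\eta=\min\{1,\varepsilon/(12d^2)\}$. Choose polynomial maps $P,Q$ with rational coefficients, at Gaussian $L^2$ distance less than $\eta$ from $\varphi,\psi$. Let $\bar P,\bar Q$ be their pointwise Euclidean projections on $K_d$. The Gaussian means of $\|P-\bar P\|^2$ and $\|Q-\bar Q\|^2$ are less than $\eta^2$.

There is an $r\ge\deg P+\deg Q$ such that these two bounds hold under every law on $\mathbb R^d$ that has Gaussian moments up to order $r$. Otherwise, take a counterexample for each $r$. By the method of moments, these laws converge weakly to the Gaussian law. Both integrands are continuous with polynomial growth, so their means converge by uniform integrability. This is a contradiction.

Next, some finite distribution with rational values and probabilities has the first $r$ moments of a standard Gaussian. Indeed, no nonzero nonnegative polynomial has Gaussian mean zero. So the Gaussian moment vector, which is rational, is interior to the convex hull of the curve $(t,\dots,t^r)$. It is therefore a rational convex combination of rational points of that curve.

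Let $\zeta$ have $r$-wise independent coordinates with this distribution, on a sample space of polynomial size. Polynomials of degree at most $r$ have the same mean under $\zeta$ and $g$. Thus
$$\mathbb E\,A(P_e(\zeta),Q_{e'}(\zeta))=\mathbb E\,A(P_e(g),Q_{e'}(g)),$$
and each $e_i(\zeta)$ and $e'_i(\zeta)$ has Gaussian moments up to order $r$.

Replace $P,Q$ by $\bar P,\bar Q$ on the left, and by $\varphi,\psi$ on the right. By (3), each side changes by at most $\kappa d^2(\eta+(1+\eta)\eta)\|A\|\le6d^2\eta\|A\|$. It remains to take the best pair $(\bar P_e(\zeta),\bar Q_{e'}(\zeta))$ over the sample space. □

Grothendieck inequalities for products of $\ell_1$ balls, with a loss linear in the alphabet size, are due to Dukaric [9] and to Junge and Palazuelos [11]. The extra logarithmic factor in Theorem 2 comes from rounding one argument linearly and the other to its largest coordinate. Let $M_d$ be the expected maximum of the absolute values of $d$ independent standard Gaussians.

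**Lemma 3.** *Fix $d$ and $\varepsilon>0$. Given $A$ and a frame system $e$, one can compute in polynomial time $z,z'\in K_d^N$ such that:*

1. *if $d=1$, then $|A(z,z')|\ge|A[e,e]|/\kappa-\varepsilon\|A\|$;*
2. *if $d>1$, then $|A(z,z')|\ge M_d\,d^{-2}|A[e,e]|-(3d\exp(-d/200)+\varepsilon)\|A\|$.*

*Proof.* Item 1 is Krivine's rounding [15, 3]. Let $c=\ln(1+\sqrt2)$. There are two families of unit vectors with inner products $\sinh(c\langle e_i,e_j\rangle)$ within each family, and $\sin(c\langle e_i,e_j\rangle)$ across them. Across the families, the signs of their Gaussian projections have correlation $\langle e_i,e_j\rangle/\kappa$. Apply Lemma 2 with $\varphi=\psi=\mathrm{sign}$.

For item 2, let $\varphi(t)=\mathrm{sign}(t_s)\mathbf 1_s$, where $s$ is the first index maximizing $|t_s|$. For standard Gaussian $t\in\mathbb R^d$, symmetry shows that $\mathbb E[\varphi(t)_st_{s'}]$ is $M_d/d$ if $s=s'$, and 0 otherwise. The component of $g$ orthogonal to the $i$th frame is independent of $e_i(g)$. Hence $\mathbb E[\varphi(e_i(g))_s\,g]=(M_d/d)e_{is}$. For $\lambda(t)=t/d$, this gives
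$$\mathbb E\,A(\varphi_e(g),\lambda_e(g))=M_d\,d^{-2}A[e,e].\tag{4}$$

Let $\psi(t)=t/d$ if $\|t\|_1\le d$, and $\psi(t)=0$ otherwise. The function $\|t\|_1$ is $\sqrt d$-Lipschitz, with mean $d\sqrt{2/\pi}<0.8d$. By Gaussian concentration, it exceeds $d$ with probability at most $\exp(-d/50)$. By Cauchy–Schwarz, each coordinate of $\lambda-\psi$ has $L^2$ norm at most $3^{1/4}\exp(-d/200)/d$. By (3), replacing $\lambda$ with $\psi$ changes (4) by at most $3d\exp(-d/200)\|A\|$. Apply Lemma 2. □

### 3.3 From Vector Solutions to Fractional Solutions

A *vector solution* consists of a unit vector $u_0$ and vectors $u_{ia}$ such that
$$\sum_au_{ia}=u_0,\qquad\langle u_{ia},u_{ib}\rangle=0\quad(i\in[n],\ a\ne b).$$
Every solution $x$ gives a vector solution with $B[u,u]=f(x)$, by setting $u_{ix_i}=u_0$ and the other $u_{ia}$ to zero.

Put $m_{ia}=\|u_{ia}\|^2=\langle u_{ia},u_0\rangle$ and $w_{ia}=u_{ia}-m_{ia}u_0$. Then $m\in\Delta^n$ and
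$$B[u,u]=f(m)+B[w,w].\tag{5}$$

**Lemma 4.** *Let $\sigma=(q-1)\sqrt{2/q}$. From a vector solution, one can compute in polynomial time a list of fractional solutions whose spread $S$ satisfies*
$$|B[w,w]|\le\kappa\sigma^2(S+\varepsilon D),\tag{6}$$
$$|B[w,w]|\le\frac{16q}{M_{2q}}\Big(S+\big(6q\exp(-q/100)+\varepsilon\big)D\Big).\tag{7}$$

*Proof.* For each bound, we construct a frame system $e$ and a linear map $L$ that sends $K_d^N$ into $Z^n$. Applied to the vectors $e$, this map will give a multiple of $w$. Set $A=L^{\mathsf T}BL$. By Lemma 1, $\|A\|\le D$, and any $z,z'\in K_d^N$ yield a list with spread at least $|A(z,z')|$. We output the union of the two lists.

*Bound (6).* For $a<b$, let $v_{iab}=m_{ib}u_{ia}-m_{ia}u_{ib}$. Its squared norm is $m_{ia}m_{ib}(m_{ia}+m_{ib})$. By Cauchy–Schwarz,
$$\sum_{a<b}\|v_{iab}\|\le\Big(\sum_{a<b}m_{ia}m_{ib}\Big)^{1/2}\Big(\sum_{a<b}(m_{ia}+m_{ib})\Big)^{1/2}\le\sqrt{\frac{q-1}{2q}}\sqrt{q-1}=\frac\sigma2.$$
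Take $d=1$, with one block for each triple $(i,a,b)$ with $a<b$. Let $e_{iab}=v_{iab}/\|v_{iab}\|$, or any unit vector if $v_{iab}=0$. Define
$$(Lz)_i=\sigma^{-1}\sum_{a<b}z_{iab}\|v_{iab}\|(\mathbf 1_a-\mathbf 1_b).$$
This lies in $Z$ when all $|z_{iab}|\le1$. Since $\sum_{b\ne a}(m_{ib}u_{ia}-m_{ia}u_{ib})=w_{ia}$, we have $Le=w/\sigma$. Thus $A[e,e]=B[w,w]/\sigma^2$, and item 1 of Lemma 3 gives (6).

*Bound (7).* We give each symbol a number of Gaussians proportional to its mass, an idea from [5]. Using new dimensions, write each nonzero $u_{ia}$ as a sum of $\lceil qm_{ia}\rceil$ orthogonal vectors of equal length. For each $i$, this gives at most $2q$ mutually orthogonal pieces, of length at most $q^{-1/2}$.

Write these pieces as $c_{is}e_{is}$, with $e_{is}$ a unit vector, and let $a(i,s)$ be the symbol from which the piece comes. Complete the frame to size $d=2q$ with new unit vectors, for which $c_{is}=0$. Define
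$$(Lz)_i=\frac{\sqrt q}2\sum_sz_{is}c_{is}(\mathbf 1_{a(i,s)}-m_i).$$
This lies in $Z$ when $z_i\in K_d$, and $Le=(\sqrt q/2)w$. Thus $A[e,e]=(q/4)B[w,w]$, and item 2 of Lemma 3 gives (7). □

### 3.4 Deduced Approximation Guarantees

*Proof of Theorem 2.* By semidefinite programming, compute vector solutions $u^+,u^-$ with
$$B[u^+,u^+]\ge\mathrm{opt}-\varepsilon D,\qquad B[u^-,u^-]\le\mathrm{wor}+\varepsilon D.$$
Form one list from $m^+$, $m^-$ and the outputs of Lemma 4 on $u^+$ and $u^-$. Let $S$ be its spread. Round its best point to a solution $x$ of no smaller value, and its worst point to a solution $y$ of no larger value.

Let $G=f(x)-\mathrm{wor}$. Then $G\ge S$ and $G\ge f(m^+)-\mathrm{wor}$. By (5) and (6),
$$(1-\varepsilon)D\le G+\kappa\sigma^2(G+\varepsilon D).$$
Since $\kappa\sigma^2<3.57(q-1)^2/q$, inequality (1) follows for small $\varepsilon$.

For (2), note that $f(x)-f(y)\ge S$. Applying (5) to both vector solutions gives
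$$(1-2\varepsilon)D\le S+|B[w^+,w^+]|+|B[w^-,w^-]|.\tag{8}$$
As $(q-1)^2/q\le q-3/2$, we have $1+2\kappa\sigma^2<7.2(q-1)$. So (6) and (8) give $S\ge D/(7.2(q-1))$. This proves all of (2) when $\ln q\le17$, since $\sqrt{17}<30/7.2$.

Suppose $\ln q>17$, and put $\tau=1.2\sqrt{\ln q}$. A standard Gaussian exceeds $\tau$ in absolute value with probability at least
$$\sqrt{2/\pi}\,\frac{\tau}{1+\tau^2}\exp(-\tau^2/2)\ge\frac{q^{-0.72}}{2\tau}.$$
Hence $M_{2q}\ge\tau(1-\exp(-q^{0.28}/\tau))\ge1.19\sqrt{\ln q}$. For small $\varepsilon$, (7) and (8) then give
$$0.99D\le\Big(1+\frac{27q}{\sqrt{\ln q}}\Big)S\le\frac{28q}{\sqrt{\ln q}}\,S,$$
which completes the proof of (2). □

## 4 A Lower Bound for 3 CSPs

If $f$ has no linear or quadratic part, moving from the uniform distribution away from an optimum shows that the average value is well above the worst one. In general, Theorem 2 lets us bound the quadratic part in terms of values that we can compute. An estimate of the diameter within order $q^{-2}$ would not give the leading constant 1 below.

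**Theorem 3.** *For every $q\ge2$, 3 CSP-q is approximable within factor $1/(q^3+352q^2)$.*

*Proof.* Put $h=q-1$, and let $\bar m\in\Delta^n$ be uniform in every coordinate. For a solution $x$ and $t\in[-1/h,1]$, the point $\bar m+t(x-\bar m)$ lies in $\Delta^n$. By multilinearity,
$$f(\bar m+t(x-\bar m))=f_0+tf_1(x)+t^2f_2(x)+t^3f_3(x).\tag{9}$$
Here $f_0=f(\bar m)$. Each other $f_j$ has mean zero, and is a polynomial time computable sum of functions of $j$ variables.

Compute a minimizer $x^1$ of $f_1$, one variable at a time. Apply (2) to $f_2$, obtaining solutions $x^2,x^3$. As $f_2$ has mean zero, its maximum is at most its diameter, so
$$\max f_2\le7.2h\,(f_2(x^2)-f_2(x^3)).$$
List the points $\bar m+t(x^j-\bar m)$ for $j\in[3]$ and $t\in\{0,\frac14,\frac34,1\}$. Round the best one to a solution $x$ of no smaller value, and put $G=f(x)-\mathrm{wor}$. All listed values, including $f_0$, lie in $[\mathrm{wor},\mathrm{wor}+G]$.

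Every cubic $g(t)=g_0+g_1t+g_2t^2+g_3t^3$ satisfies
$$3g_1=-19g(0)+24g(\tfrac14)-8g(\tfrac34)+3g(1),$$
$$3g_2=32g(0)-56g(\tfrac14)+40g(\tfrac34)-16g(1).$$
Therefore $|f_1(x^j)|\le9G$ and $|f_2(x^j)|\le24G$ for $j\in[3]$. It follows that $\min f_1\ge-9G$ and $\max f_2\le346hG$.

Let $x^*$ be optimal, and let $a_j=f_j(x^*)$. At $t=-1/h$, the value (9) is at least $\mathrm{wor}$, so
$$a_3\le h^3(f_0-\mathrm{wor})-h^2a_1+ha_2.$$
Consequently,
$$\begin{aligned}D&=(f_0-\mathrm{wor})+a_1+a_2+a_3\\&\le(h^3+1)(f_0-\mathrm{wor})-(h^2-1)a_1+(h+1)a_2\\&\le(h^3+1+355qh)\,G.\end{aligned}$$
Since $h^3+1=q^3-3qh$, the last factor is at most $q^3+352q^2$. □

## 5 Upper Bounds

### 5.1 Estimating the Diameter of a 2 CSP Instance

Inequality (2) provides a number between $\Omega(\sqrt{\log q}/q)D$ and $D$. This order cannot be improved.

**Theorem 4.** *Let $\ell=\lceil\sqrt{\ln q}\rceil$, and suppose that $\rho=2000\ell/q\le1$. Unless P = NP, no polynomial time algorithm computes a number in $[\rho D,D]$ on all instances of 2 CSP-q.*

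The proof follows the long code reduction of Khot, Kindler, Mossel and O'Donnell [12], with an imaginary noise parameter.

For $h:\mathbb Z_q^R\to\mathbb R$, let $h=\sum_{J\subseteq[R]}h_J$ be the orthogonal Efron–Stein decomposition under the uniform measure. Put
$$W_j(h)=\sum_{|J|=j}\|h_J\|_2^2,\qquad\mathrm{Inf}_c^{\le j}(h)=\sum_{J\ni c,\ |J|\le j}\|h_J\|_2^2.$$
Expand $\sum_J2^{-|J|}h_J$ multilinearly, using for each coordinate a real orthonormal basis that contains 1. Replace the nonconstant basis functions by independent standard Gaussians, and call the result $\Gamma_h$. We use three published results.

- **Invariance** [16, Theorem 3.20]. For all $q$ and $\eta>0$ there are $\tau>0$ and $j_0$, independent of $R$, with the following property. If $h$ takes values in $[0,1]$ and $\mathrm{Inf}_c^{\le j_0}(h)\le\tau$ for all $c$, then $\mathbb E\,\mathrm{dist}(\Gamma_h,[0,1])^2\le\eta^2$.
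- **Beckner's inequality** [4]. Let $0<\omega\le1$ and $r=1+\omega^2$. In Gaussian space, multiplying the Hermite component of each degree $j$ by $(\mathrm i\omega)^j$ is a contraction from $L^r$ to $L^{r/(r-1)}$.
- **Hardness of unique games** [13]. A unique game is a distribution on triples $(u,v,\pi)$, where $u\in U$, $v\in V$ and $\pi$ permutes $[R]$. A labeling $\lambda$ of $U\sqcup V$ satisfies the triple if $\lambda(u)=\pi(\lambda(v))$. For every $\delta>0$, there is an $R$ for which it is NP-hard to distinguish games of value at least $1/3$ from games of value at most $\delta$.

Set $\omega=1/\ell$, and define a quadratic form with rational coefficients by
$$\Lambda(h)=\mathrm{Im}\sum_j(\mathrm i\omega/4)^jW_j(h).$$
If $h$ takes values in $[0,1]$, then $|\Lambda(h)|\le1$.

**Lemma 5.** *There are $\tau>0$ and $j_0$, depending only on $q$, such that $|\Lambda(h)|\le8/q^2$ whenever $h$ has values in $[0,1]$, mean $1/q$, and all influences $\mathrm{Inf}_c^{\le j_0}(h)$ at most $\tau$.*

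*Proof.* Take $\tau,j_0$ from the invariance principle, for a small $\eta$. The truncation of $\Gamma_h$ to $[0,1]$ is within $\eta$ of $\Gamma_h$ in $L^2$, and has mean at most $1/q+\eta$. So $\|\Gamma_h\|_r\le(1/q+\eta)^{1/r}+\eta$.

The degree $j$ component of $\Gamma_h$ has squared norm $4^{-j}W_j(h)$. By the inequalities of Hölder and Beckner, $|\Lambda(h)|\le\|\Gamma_h\|_r^2$. As $\eta\to0$, our bound on this quantity tends to $q^{-2/r}\le q^{-2+2\omega^2}\le\exp(2)/q^2<8/q^2$. □

*Proof of Theorem 4.* Take a unique game with $\delta<\tau^2/(4j_0q^2)$. Create a variable $F_v(y)\in\mathbb Z_q$ for each $v\in V$ and each $y\in\mathbb Z_q^R$ with $y_1=0$. Extend $F_v$ by the rule $F_v(y+(a,\dots,a))=F_v(y)+a$. The indicator $h_v$ of $F_v=0$ then has mean $1/q$. With $(y\circ\pi)_c=y_{\pi(c)}$, define
$$h_u(y)=\mathbb E_{(v,\pi)\mid u}\,h_v(y\circ\pi),\qquad f=\mathbb E_u\,\Lambda(h_u).$$
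Since $\Lambda$ is quadratic, this is an instance of 2 CSP-q of polynomial size.

Suppose that a labeling $\lambda$ has value at least $1/3$, and take $F_v(y)=y_{\lambda(v)}$. Then $h_u(y)=\sum_cb_{uc}\mathbf 1[y_c=0]$, where $b_{uc}=\Pr[\pi(\lambda(v))=c\mid u]$. This function has degree one, so
$$\mathrm{opt}\ge\frac\omega4\cdot\frac{q-1}{q^2}\,\mathbb E_u\sum_cb_{uc}^2\ge\frac\omega4\cdot\frac1{2q}\cdot\frac19=\frac1{72\ell q}.$$

Now suppose that some solution has $|f|>9/q^2$. By Lemma 5, with probability at least $q^{-2}$ over $u$, some coordinate $c_u$ has $\mathrm{Inf}_{c_u}^{\le j_0}(h_u)>\tau$. Influences are convex and at most 1. So for each such $u$, with conditional probability at least $\tau/2$, we have $\mathrm{Inf}_{\pi^{-1}(c_u)}^{\le j_0}(h_v)\ge\tau/2$. Each $h_v$ has at most $2j_0/\tau$ coordinates with influence this large. Label $v$ by a random one of them, if there is any, and label $u$ by $c_u$. The expected value of this labeling is at least $\tau^2/(4j_0q^2)>\delta$. Hence games of value at most $\delta$ give $|f|\le9/q^2$ everywhere, and $D\le18/q^2$.

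To distinguish the two cases, first evaluate any solution. If its value exceeds $9/q^2$, the game has high value. Otherwise $\mathrm{wor}\le9/q^2$, and a game of high value gives
$$\rho D\ge\frac{2000/72-9}{q^2}>\frac{18}{q^2}.$$
Any number in $[\rho D,D]$ then separates the cases. □

### 5.2 Noisy Linear Equations on Three Variables

Let $q$ be prime. A random equation $\alpha_1x_{i_1}+\alpha_2x_{i_2}+\alpha_3x_{i_3}=b$ over $\mathbb F_q$ has uniform distinct indices and independent uniform nonzero coefficients. In the *null* model, $b$ is uniform. In the *planted* model, a uniform secret $s\in\mathbb F_q^n$ is drawn first. Then $b$ is the value of the left side at $s$ with probability $1-\eta$, and is uniform otherwise.

**Hypothesis 1 (over $\mathbb F_q$).** *There is an $\eta\in(0,1)$ such that, for every constant $C$, no polynomial time algorithm distinguishes the two models with success probability $1-o(1)$ from $Cn$ independently drawn equations.*

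This is a version of the sparse learning parity with noise assumption with linearly many samples. See [1, 10] for its Boolean origins and [8] for general fields. It is not known to follow from P ≠ NP.

**Theorem 5.** *If $q$ is prime and Hypothesis 1 holds over $\mathbb F_q$, then 3 CSP-q is not approximable within any constant factor $\rho>1/((q-1)^3+1)$.*

*Proof.* Put $h=q-1$. Give an equation the value 1 if it is satisfied and $-1/h$ otherwise, and let $f$ be the average value. Equivalently, the value of an equation is the average of the nontrivial additive characters of $\mathbb F_q$ at the difference of its two sides.

Fix $x$. In the null model, $\mathbb Ef(x)=0$. In the planted model, condition on $s$. Let $y_i=1$ if $x_i=s_i$, and $y_i=-1/h$ otherwise. For a nontrivial character $\chi$ and uniform $\alpha\ne0$, we have $\mathbb E\,\chi(\alpha(x_i-s_i))=y_i$. Hence
$$\mathbb Ef(x)=(1-\eta)\Big(\frac1n\sum_iy_i\Big)^3+O(1/n).$$

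Let $\delta>0$ and $C\ge4\delta^{-2}\ln q$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all $q^n$ values of $f$ are within $\delta$ of their expectations. In the null model, this gives $\mathrm{opt}\le\delta$. In the planted model, it gives $\mathrm{opt}\ge1-\eta-2\delta$ and $\mathrm{wor}\ge-(1-\eta)/h^3-2\delta$ for large $n$. There, a $\rho$-approximate solution has value at least
$$(1-\eta)\big(\rho-(1-\rho)/h^3\big)-2\delta.$$
Since $\rho>1/(h^3+1)$, this exceeds $\delta$ when $\delta$ is small. The value of the returned solution therefore distinguishes the models. □

For general $q$, let $q'$ be the largest prime at most $q$. Composing the constraints with a surjection $[q]\to[q']$ preserves the set of solution values. The upper bound for $q'$ thus applies to $q$. As $q'=(1-o(1))q$, Corollary 2 follows from Theorems 3 and 5.

## 6 Concluding Remarks

We have not determined the exact order of the best differential factor for 2 CSP-q. A gap of $\sqrt{\log q}$ remains between Corollary 1 and the upper bound recalled in Section 1.2. By Theorem 4, unless P = NP, an algorithm of better order cannot also exhibit a second solution that witnesses its guarantee.

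For 3 CSP-q, it remains open whether Theorem 5 holds under P ≠ NP alone. We made no attempt to optimize the term $352q^2$ in Theorem 3, which dominates for small alphabets. For $q=2$, the factor $1-\pi/4$ of [6] remains better.
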